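# Oracle efficiency without selection consistency for cross-validated SCAD estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the SCAD-penalized least squares estimator with a data-driven penalty parameter. The errors are Gaussian, the design is well conditioned but otherwise arbitrary, and the number of covariates may be proportional to the sample size. Huang and Xie asked whether the oracle property survives tuning by cross validation. We settle the question for generalized cross validation (GCV) and leave-one-out cross validation, when the number $m$ of irrelevant covariates diverges. With the usual GCV score for SCAD, both selection consistency and efficiency fail. With leave-one-out cross validation, or GCV with corrected degrees of freedom, the estimates are asymptotically as efficient as the oracle's, although the probability of selecting the true model tends to zero. The number of false selections, divided by $(\log m)^2$, converges to $4UZ^2$, where $U$ is uniform and $Z$ is standard normal. The efficiency result follows from an approximation that is uniform along the solution path, and so applies to arbitrary tuning rules.

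## 1. Introduction

Suppose that $n$ observations follow the linear model

$$Y=\mathbf X'\beta+\varepsilon,$$

and that only $k$ of the $p$ coefficients differ from zero. Both $k$ and $m=p-k$ may grow with $n$. The oracle property has two parts. An estimator should identify the nonzero coefficients, and it should estimate them as well as least squares in the true submodel does. The second part is what justifies standard errors and confidence intervals.

Fan and Li [7] introduced the SCAD penalty to achieve both aims. They and Fan and Peng [8] treated local minimizers, and Huang and Xie [12] treated the global minimizer. Later work allows $p>n$; see Kim, Choi and Oh [13], Zhang [26], and Loh and Wainwright [15]. These results take the penalty parameter $\lambda$ large enough to remove every irrelevant covariate, and efficiency is deduced from exact selection. In practice $\lambda$ is chosen from the data. Huang and Xie used GCV, and left open whether the oracle property holds under cross validation.

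For fixed $p$, Wang, Li and Tsai [22] showed that GCV overfits with positive probability. This led to tuning rules designed for exact selection, of BIC type [9, 21, 23] or with very large validation sets [10]. Results for AIC-type rules [11, 27] and for the cross-validated Lasso [3] concern loss rather than limit distributions. Dæhlen, Hjort and Hobæk Haff [5] studied the distributional effect of tuning smooth estimators. Ndaoud [16] showed that the oracle's total risk can be attained in the sequence model without exact selection. To our knowledge, no oracle limit law has been obtained for SCAD tuned by a rule that overfits.

In this paper we show that efficiency needs far less than exact selection. Each linear combination of the estimates is asymptotically equivalent to its oracle counterpart, uniformly in $\lambda$ down to order $\sigma\sqrt{(\log\log m)/n}$. Exact selection requires order $\sigma\sqrt{(\log m)/n}$. We then locate the minimizers of three scores over all $\lambda\ge0$. The GCV score of [7, 12] chooses $\lambda$ too small, and both parts of the oracle property fail. A corrected GCV score and leave-one-out cross validation give efficient estimates, and their overfitting obeys a limit law that does not depend on the design.

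Several ingredients come from earlier work. Lipschitz continuity and unbiased degrees of freedom for concave penalties are due to Zhang [26]. Bellec and Zhang [2] used Gaussian calculus to study fluctuations of unbiased risk estimates. Our leave-one-out expansion follows Craven and Wahba [4] and Rahnama Rad and Maleki [18]. Shibata [20] and Woodroofe [25] described overfitting in nested models by random walks. Donoho and Johnstone [6] observed that unbiased risk estimation chooses thresholds poorly under extreme sparsity.

Section 2 defines the estimator and the scores, and Section 3 states the results. Section 4 discusses computation and standard errors, Section 5 gives an example, and Section 6 concludes. All proofs are in the Appendix.

## 2. Penalized regression with a data-driven SCAD penalty

Write the data as $\mathbf Y=\mathbb X\beta+\varepsilon$, where $\mathbb X$ is a fixed $n\times p$ matrix with rows $\mathbf X_i'$, and let $\Sigma=n^{-1}\mathbb X'\mathbb X$. Let $S$ be the support of $\beta$, with $k=|S|\ge1$ and $m\ge1$. The oracle estimator $\beta^o$ is least squares restricted to $S$.

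Fix $a>2$ and put $\kappa=1/\{2(a-1)\}$. The SCAD penalty $p_\lambda$ is even, vanishes at zero, and has derivative $\min\{\lambda,(a\lambda-b)_+/(a-1)\}$ at $b>0$. As in [12], $\hat\beta(\lambda)$ is the global minimizer of

$$\|\mathbf Y-\mathbb Xb\|^2+n\sum_{j=1}^p p_\lambda(b_j).\tag{1}$$

Let $A$ be its support and $\mathrm{RSS}(\lambda)$ its residual sum of squares. For $i=0,1$ define

$$\mathrm{GCV}_i(\lambda)=\frac{\mathrm{RSS}(\lambda)/n}{(1-\mathrm{df}_i/n)_+^2},\qquad \mathrm{df}_i=\operatorname{tr}\big[\mathbb X_A(\mathbb X_A'\mathbb X_A+nD_i)^{-1}\mathbb X_A'\big],$$

where

$$D_0=\operatorname{diag}\Big\{\frac{p_\lambda'(|\hat\beta_j|)}{2|\hat\beta_j|}\Big\}_{j\in A},\qquad D_1=-\kappa\operatorname{diag}\big\{1(\lambda<|\hat\beta_j|<a\lambda)\big\}_{j\in A}.$$

A zero denominator gives the value $+\infty$. The score $\mathrm{GCV}_0$ is that of [12, Section 4.3]. The score $\mathrm{GCV}_1$ replaces $p_\lambda'(b)/b$ by $p_\lambda''(b)$, which gives the degrees of freedom of [26]. The leave-one-out score is

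$$\mathrm{CV}(\lambda)=\sum_{i=1}^n\{Y_i-\mathbf X_i'\hat\beta^{(i)}(\lambda)\}^2,$$

where $\hat\beta^{(i)}$ minimizes (1) with the $i$th squared residual deleted.

For each score, $\hat\lambda$ denotes any measurable minimizer over $[0,\infty)$. We write $\hat\beta=\hat\beta(\hat\lambda)$, and $\hat N=|A\setminus S|$ for its number of false selections.

## 3. Asymptotic properties of the tuned estimator

We use the following conditions, in which $\gamma,\rho,\bar\rho,c_0$ are positive constants.

(A0) (a) The $\varepsilon_i$ are i.i.d. $N(0,\sigma^2)$; (b) $\Sigma_{jj}=1$ for all $j$; (c) $p\le\gamma n$, where $\gamma<1$.

(A1) The eigenvalues of $\Sigma$ lie in $[\rho,\bar\rho]$, and $\rho>\kappa$.

(A2) $\min_{j\in S}|\beta_j|\big/\big(\sigma\sqrt{(\log n)/n}\big)\to\infty$.

(A3) $k\max_i\|\mathbf X_i\|^2/n\le n^{-c_0}$.

(A4) $k\le m^{1-c_0}$.

The inequality $\rho>\kappa$ makes (1) strictly convex and can always be arranged by the choice of $a$. Condition (A3) is used only for leave-one-out cross validation, and (A4) only for the limit law of $\hat N$.

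Below, $w=w_n$ is any nonrandom sequence of unit vectors in $\mathbb R^p$, and

$$v^o=w_S'\Sigma_{SS}^{-1}w_S,\qquad \hat v(\lambda)=w_A'\Sigma_{AA}^{-1}w_A.$$

We call $\hat\beta$ *oracle efficient* if $\sqrt n\,w'(\hat\beta-\beta^o)/\sigma\to_P0$ for every such sequence. For $w$ supported in $S$ this implies

$$\frac{\sqrt n\,w'(\hat\beta-\beta)}{\sigma\sqrt{v^o}}\xrightarrow{D}N(0,1),\tag{2}$$

and also the multivariate form of (2) in [12, Theorem 5]. We call $w$ *improvable* if it is supported in $S$ and $\liminf w'\Sigma^{-1}w/v^o>1$. These are the directions in which the oracle beats ordinary least squares.

**Theorem 1** (Efficiency along the path). *Under (A0)–(A1) there is a constant $C_0$ with the following property. Let $\lambda_-\le\lambda_+$ be nonrandom sequences such that*

$$\frac{n\lambda_-^2}{\sigma^2}\to\infty,\qquad \frac{n\lambda_-^2}{\sigma^2}\ge C_0\log\log(em),\qquad \min_{j\in S}|\beta_j|\ge(a+1)\lambda_++C_0\sigma\sqrt{\frac{\log k}{n}}.$$

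*Then*

$$\sup_{\lambda_-\le\lambda\le\lambda_+}\Big\{\frac{\sqrt n}{\sigma}\big|w'(\hat\beta(\lambda)-\beta^o)\big|+|\hat v(\lambda)-v^o|\Big\}\xrightarrow{P}0.$$

Thus any tuning rule that falls in $[\lambda_-,\lambda_+]$ with probability tending to one gives an oracle efficient estimator, however it uses the data. The usual GCV rule misses this interval.

**Theorem 2** (Failure of the usual GCV). *Assume (A0)–(A2), $m\to\infty$ and $k=O(m)$. Let $\hat\lambda$ minimize $\mathrm{GCV}_0$. There are $c,C>0$ such that, with probability tending to one,*

$$\hat N\ge cm,\qquad \|\mathbb X(\hat\beta-\beta^o)\|^2\ge c\sigma^2m,\qquad \hat\lambda\le C\sigma/\sqrt n.$$

*Moreover, (2) fails for every improvable $w$ with $\|\Sigma^{-1}w\|_1=O(1)$.*

**Theorem 3** (Efficiency under cross validation). *Assume (A0)–(A2) and $m\to\infty$. Let $\hat\lambda$ minimize $\mathrm{GCV}_1$, or assume (A3) and let $\hat\lambda$ minimize $\mathrm{CV}$. Then $\hat\beta$ is oracle efficient and $\hat v(\hat\lambda)-v^o\to_P0$. With probability tending to one, $A\supset S$ and $\hat N\le C(\log m)^{10}$.*

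*If instead $m$ is bounded and $\hat\lambda$ minimizes $\mathrm{GCV}_1$, then (2) fails for every improvable $w$.*

So the efficiency of $\mathrm{GCV}_1$ requires many irrelevant covariates. It does not come from correct selection, as the next result shows.

**Theorem 4** (Limit law of the overfit). *Under the conditions of the first part of Theorem 3, and (A4),*

$$\Big(\frac{\hat N}{(\log m)^2},\ \frac{\|\mathbb X(\hat\beta-\beta^o)\|^2}{\sigma^2\log m}\Big)\xrightarrow{D}(4UZ^2,\ 4UZ^2),$$

*where $U$ is uniform on $(0,1)$, $Z$ is standard normal, and they are independent. In particular, $P(A=S)\to0$.*

The reason for the scale is as follows. When irrelevant covariates enter the fit one at a time, the score performs a random walk with step variance about $4$ and drift about $1/\log m$. The drift needs of order $(\log m)^2$ steps to dominate.

## 4. Computation

### 4.1. The estimator and the scores

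Under (A1), every stationary point of (1) is the global minimizer. The corrected score costs no more than the usual one, since only the diagonal matrix changes.

### 4.2. Standard errors

Let $\hat\sigma^2$ be the residual mean square of ordinary least squares, which is consistent by (A0). For $w$ supported in $S$, consider the intervals

$$w'\hat\beta(\lambda)\pm1.96\,\hat\sigma\sqrt{\hat v(\lambda)/n},$$

which ignore both selection and tuning. By Theorem 1, they cover $w'\beta$ *simultaneously* for all $\lambda\in[\lambda_-,\lambda_+]$ with the nominal limiting probability. By Theorem 3, the interval at $\hat\lambda$ has asymptotically the nominal coverage and the oracle length.

## 5. An example

Take $\Sigma_{jl}=0.5^{|j-l|}$, $\beta=(1,2,3,4,0,\dots,0)'$, $\sigma=1$ and $a=3.7$. This is one of the simulation settings in [12], with the correlations imposed on the sample Gram matrix. Let $p\to\infty$ with $p\le\gamma n$. The eigenvalues lie in $[1/3,3]$ and $\kappa<1/3$.

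For the fourth coefficient, $v^o=4/3$, $w'\Sigma^{-1}w=5/3$ and $\|\Sigma^{-1}w\|_1=3$. Hence $\sqrt n(\hat\beta_4-4)$ converges to the oracle law $N(0,4/3)$ under $\mathrm{GCV}_1$, but not under $\mathrm{GCV}_0$. The correction also reduces the excess model error from order at least $m/n$ to order $(\log m)/n$.

## 6. Concluding remarks

The two parts of the oracle property respond differently to cross validation. Overfitting that rules out correct selection can leave the distribution of each prespecified linear combination unchanged to first order. Some lower bound on the nonzero coefficients remains essential; see Leeb and Pötscher [14].

Our proofs use Gaussian errors, $p<n$ and convexity of (1), and we have not removed these restrictions. We also do not know whether the factor $\log\log m$ in Theorem 1 is necessary.

## Appendix

The positive constants $c,C$ depend only on the constants in the conditions, and "whp" means with probability tending to one. We take $\sigma=1$ and put

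$$x=\mathbb X/\sqrt n,\quad\theta=\sqrt n\beta,\quad\ell=\sqrt n\lambda,\quad t=\ell/2,\quad\tau=\min_{j\in S}|\theta_j|,\quad\nu=n-k,\quad L=\log m.$$

Then (1) becomes $\|\mathbf Y-xb\|^2+\sum p_\ell(b_j)$. The rows of $x$ are $x_i'$, and $\omega=\max_i\|x_i\|^2$.

We use two facts about a standard normal vector $\varepsilon$. First, a $1$-Lipschitz function deviates from its mean by more than $y$ with probability at most $2e^{-y^2/2}$; if it is odd, its mean is zero. Second, for locally Lipschitz vector-valued $f$, convex $\Upsilon$, and an independent copy $\varepsilon^*$, Pisier [17, Theorem 2.2] gives

$$E\Upsilon\{f(\varepsilon)-Ef(\varepsilon)\}\le E\Upsilon\{\tfrac\pi2\nabla f(\varepsilon)\varepsilon^*\}.\tag{3}$$

Let $\eta=\eta_\ell$ be the odd continuous function whose slopes on $(0,t)$, $(t,3t)$, $(3t,a\ell)$, $(a\ell,\infty)$ are $0$, $1$, $1/(1-\kappa)$, $1$. Its knots form the set $\mathcal K=\{\pm t,\pm3t,\pm a\ell\}$. At a knot, $\eta'$ means the smaller one-sided slope.

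Let $M$ be symmetric of order $m'$, with eigenvalues in $[\rho,\bar\rho]$ and diagonal entries at most one. The *problem $(M,z)$* is to minimize $u'Mu-2z'u+\sum p_\ell(u_j)$. For its solution $u$, put

$$g=z-Mu,\qquad s=u+g,\qquad F=\operatorname{supp}u.$$

By strict convexity, $u$ is characterized by $u_j=\eta(s_j)$ for all $j$. Thus $|g_j|\le t$, with equality if $0<|u_j|\le\ell$, and $g_ju_j\ge0$. Consequently

$$\|u\|\le\|z_F\|/\rho,\qquad u=0\ \text{ if }\|z\|_\infty\le t.\tag{4}$$

**Lemma 1** (Regularity). *For $\alpha\in[0,1/(1-\kappa)]^{m'}$ let $D=\operatorname{diag}\alpha$, $B=I-M$, and*

$$H_M(\alpha)=D^{1/2}(I-D^{1/2}BD^{1/2})^{-1}D^{1/2}.$$

*(a) $0\preceq H_M\preceq CI$. The map $H_M$ is nondecreasing in each $\alpha_j$, and is $C$-Lipschitz from the $\ell_1$ norm to the trace norm. On the support of $\alpha$ it is the inverse of the corresponding submatrix of $M+\operatorname{diag}(1/\alpha_j-1)$. Elsewhere it is zero.*

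*(b) Solutions for $z$ and $\bar z$ satisfy $u-\bar u=H_M(\alpha)(z-\bar z)$, where $\alpha_j$ is the chord slope of $\eta$ between $s_j$ and $\bar s_j$ (or $\eta'(s_j)$ if they coincide). Both $u$ and $s$ are odd and $C$-Lipschitz in $z$, and $C\sqrt{m'}$-Lipschitz in $\ell$.*

*(c) As a function of $z_j$ alone, $s_j$ increases with slope in $[1,C]$.*

*Proof.* Write $H=H_M$. The inverted matrix is at least $(\rho-\kappa)(1-\kappa)^{-1}I$. Multiplication shows that $(I-DB)H=D$ and $(I-DB)^{-1}=I+HB$. Hence $dH=(I+HB)\,dD\,(I+BH)$, so $\partial H/\partial\alpha_j$ is bounded, positive semidefinite and of rank one. This proves (a), whose last assertion follows from the definition.

Since $s=z+Bu$, we have $(I-DB)(u-\bar u)=D(z-\bar z)$. Changing $\ell$ to $\bar\ell$ adds a vector with entries at most $C|\ell-\bar\ell|$ to the right side. This proves (b).

The chord slope in (c) is $(I+BH)_{jj}$, which is bounded. It equals $1$ if $\alpha_j=0$. Otherwise it equals $H_{jj}/\alpha_j\ge(1-\alpha_j+\alpha_jM_{jj})^{-1}\ge1$. □

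The estimator $\hat\theta$ solves the problem $(\Sigma,x'\mathbf Y)$; denote its vectors by $\hat g,\hat s$. By Lemma 1(a),

$$\mathrm{df}_i=\operatorname{tr}\Sigma H_\Sigma(\alpha),\qquad \alpha_j=\eta(\hat s_j)/\hat s_j\ \ (i=0),\qquad \alpha_j=\eta'(\hat s_j)\ \ (i=1).\tag{5}$$

In particular $\mathrm{df}_1\ge|A|$. The GCV scores are lower semicontinuous, CV is continuous under (A3), and all are constant for large $\ell$. So minimizers exist.

Let $\Pi$ project onto the span of $x_S$, and put $W=(I-\Pi)x_{S^c}$, $\Gamma=W'W$ and $z=W'\varepsilon\sim N(0,\Gamma)$. As a Schur complement of $\Sigma$, $\Gamma$ satisfies the conditions on $M$. **From now on $u,g,s,F$ refer to the problem $(\Gamma,z)$.**

Let $J$ be the $p\times m$ matrix with blocks $-\Sigma_{SS}^{-1}\Sigma_{SS^c}$ and $I$. Then $xJ=W$ and $\|J\|\le C$. Define

$$\tilde\theta(\ell)=\theta^o+Ju(\ell),\qquad G=2z'u-u'\Gamma u.$$

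The vector $\tilde\theta$ minimizes the criterion in which $S$ is left unpenalized. If $\min_{j\in S}|\tilde\theta_j|>a\ell$, it is stationary for the full criterion. In that case $\hat\theta=\tilde\theta$, $\hat s=(\hat\theta_S,s)$ and $\mathrm{RSS}=\mathrm{RSS}^o-G$, where $\mathrm{RSS}^o$ is the oracle's residual sum of squares. Block inversion gives

$$H_\Sigma(1_S,\alpha)=H_\Sigma(1_S,0)+JH_\Gamma(\alpha)J',\qquad xH_\Sigma(1_S,\alpha)x'=\Pi+WH_\Gamma(\alpha)W'.\tag{6}$$

*Proof of Theorem 1.* Put

$$\Psi(\ell_0)=\sup_{\|v\|=1}E\sup_{\ell\ge\ell_0}|v'u(\ell)|,\qquad F^*=\bigcup_{\ell\ge\ell_0}F(\ell).$$

For fixed $n$, $\Psi$ is continuous by Lemma 1(b), and tends to zero at infinity by (4).

Suppose $\Psi(\ell_0)\le1$. Since $s=z+(I-\Gamma)u$, the variable $\sup_{\ell\ge\ell_0}|s_j(\ell)|$ has mean at most $C$ and is $C$-Lipschitz in $\varepsilon$. It exceeds $\ell_0/2$ when $j\in F^*$. Therefore

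$$P(j\in F^*)\le Ce^{-c\ell_0^2}.\tag{7}$$

For a unit vector $v$, the function $v'u(\ell)$ is odd in $\varepsilon$. By Lemma 1(c), almost surely no $s_j$ is a knot, so the gradient is $WH_\Gamma(\eta'(s))v$. Its norm is at most $C\|v_{F^*}\|$. For finite $\Lambda\subset[\ell_0,\infty)$, apply (3) with the maximum norm, condition on $\varepsilon$, and use (7):

$$E\max_{\ell\in\Lambda}|v'u(\ell)|\le C\sqrt{\log(2|\Lambda|)}\,E\|v_{F^*}\|\le C\sqrt{\log(2|\Lambda|)}\,e^{-c\ell_0^2}.$$

Let $m_1=me^{1+\ell_0^2}$, and let $\Lambda$ be a grid of mesh $m_1^{-2}$ in $[\ell_0,\ell_0+m_1]$. Passing from $\Lambda$ to all $\ell\ge\ell_0$ costs at most

$$C\sqrt m/m_1^2+CE\big[\|z\|1(\|z\|>m_1/2)\big]\le C/m_1,$$

since $E\|z\|^4\le3m^2$. We have proved that

$$\Psi(\ell_0)\le1\quad\Longrightarrow\quad\Psi(\ell_0)\le b(\ell_0):=C\sqrt{\log(em)}\,e^{-c\ell_0^2}.$$

For large $C_0$ we have $b(\ell_-)\to0$. Once $b(\ell_-)<1$, the function $\Psi$ cannot equal $1$ on $[\ell_-,\infty)$. By continuity it stays below $1$ there. Hence $\Psi(\ell_-)\to0$, and (7) holds with $\ell_0=\ell_-$.

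For $j\in S$, the variable $\sup_{\ell\ge\ell_-}|\tilde\theta_j-\theta_j|$ now has bounded mean and is $C$-Lipschitz. Whp all $k$ of these variables are below $\ell_++C_0\sqrt{\log k}$. Then $\hat\theta=\tilde\theta$ on $[\ell_-,\ell_+]$. With $v=J'w$, we have $w'(\hat\theta-\theta^o)=v'u$, and (6) gives $0\le\hat v-v^o\le\|v_{F^*}\|^2/\rho$. Both quantities tend to zero uniformly in probability. □

For the remaining proofs, fix $\ell_+$ with $\sqrt{\log n}\ll\ell_+\ll\tau$, and write $h=\hat\theta(\ell)-\theta^o$.

**Lemma 2** (Reduction to the irrelevant covariates). *Under (A0)–(A2), the following hold whp.*

*(a) For all $\ell$, $\|\tilde\theta-\theta\|_\infty\le C\sqrt{\log n}$ and $\max_i|x_i'(\tilde\theta-\theta)|\le C\sqrt{\omega\log n}$. Moreover $\hat\theta=\tilde\theta$ on $[0,\ell_+]$, and $\hat\theta(\ell_+)=\theta^o$.*

*(b) For all $\ell>\ell_+$,*

$$\mathrm{RSS}-\mathrm{RSS}^o\ge\frac\rho2\|h\|^2,\qquad |A\setminus S|\le\frac{C\|h\|^2}{\ell^2},\qquad \#\{j\in S:|\hat\theta_j|<\tau/4\}\le\frac{16\|h\|^2}{\tau^2}.$$

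*Proof.* Whp $\|z\|_\infty\le2\sqrt{\log n}$, so $u=0$ for $\ell\ge4\sqrt{\log n}$. The vector $\tilde\theta-\theta$ is odd and $C$-Lipschitz in $\varepsilon$. Concentration and a union bound, over the $p+n$ linear forms and a grid of mesh $m^{-1/2}$, give (a).

If $j\in A\setminus S$ and $\ell>\ell_+$, then either $|h_j|>\ell$ or $|z_j-(\Sigma h)_j|=\ell/2$. The latter implies $|(\Sigma h)_j|\ge\ell/4$. This proves the second bound in (b). It follows that $|z'h_{S^c}|\le C\|z\|_\infty\|h\|^2/\ell=o(\|h\|^2)$. Since $\mathrm{RSS}-\mathrm{RSS}^o=\|xh\|^2-2z'h_{S^c}$, the first bound follows. The third follows from $|\theta_j^o|\ge\tau/2$. □

Let $\bar\sigma^2=\mathrm{RSS}^o/\nu$. Whp $|\bar\sigma^2-1|\le\nu^{-1/3}$, and $m/\nu\le\gamma$. Normalize the scores as

$$\Xi(\ell)=\mathrm{RSS}^o\Big\{\frac{\mathrm{GCV}_i(\ell)}{\mathrm{GCV}_i(\ell_+)}-1\Big\}\quad\text{or}\quad\Xi(\ell)=\mathrm{CV}(\ell)-\mathrm{CV}(\ell_+).$$

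In each case $\Xi(\hat\ell)\le0$. For GCV and $\ell\le\ell_+$, write $\mathrm{df}_i=k+d_i$. If $d_i<\nu$, then

$$\Xi=\frac{\bar\sigma^2(2d_i-d_i^2/\nu)-G}{(1-d_i/\nu)^2}\ge-G.\tag{8}$$

For $\ell>\ell_+$, Lemma 2(b) and $k\le C\nu$ give

$$\frac{\mathrm{GCV}_i(\ell)}{\mathrm{GCV}_i(\ell_+)}\ge\frac{1+c\|h\|^2/\nu}{1+C(k-\mathrm{df}_i)_+/\nu}.\tag{9}$$

Finally, $z_j$ is normal given the other coordinates, with variance in $[\rho,1]$. Lemma 1(c) therefore yields

$$P(|s_j|>y)\ge2\Phi(-y/\sqrt\rho),\qquad y\ge0.\tag{10}$$

*Proof of Theorem 2.* Let $V=\sum_j\min(1,|u_j|/\ell)$. By (5), (6) and Lemma 1(a), $d_0\le CV$. Comparing $u$ with zero gives $G\ge\sum p_\ell(u_j)\ge\ell^2V$. Hence (8) gives $\Xi(\ell_1)\le-V$ at a sufficiently large constant $\ell_1$. There $EV\ge cm$ by (10), and $V$ is $C\sqrt m$-Lipschitz. So $\Xi(\hat\ell)\le-cm$ whp.

Let $\ell>\ell_+$. If $j\in S$ and $|\hat\theta_j|\ge\tau/4$, the weight in (5) satisfies $1-\alpha_j=\hat g_j/\hat s_j\le4|(\Sigma h)_j|/\tau$. Lemmas 1(a) and 2(b) give

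$$k-\mathrm{df}_0\le C\sum_{j\in S}(1-\alpha_j)\le C(\|h\|^2+k)/\tau.$$

By (9), $\Xi(\ell)\ge-Ck/\tau=-o(m)$. Thus $\hat\ell\le\ell_+$ whp, and $G(\hat\ell)\ge cm$ by (8).

Whp $\sum z_j^4\le Cm$, by concentration of the $\ell_4$ norm. Since $G\le\|z_F\|^2/\rho\le C\sqrt{m|F|}$, we get $\hat N\ge cm$. Since $G\le2\|z\|\|u\|$, we get $\|Wu\|^2\ge cm$. Since $|F|\hat\ell^2/4\le\|s\|^2\le Cm$, we get $\hat\ell\le C$.

Let $\theta^{LS}$ be ordinary least squares. We have $\theta^{LS}-\hat\theta=\Sigma^{-1}\hat g$ and $\|\hat g\|_\infty\le\hat\ell/2$. So $|w'(\hat\theta-\theta^{LS})|$ is bounded by a constant whp. If (2) held for an improvable $w$, comparison of tails would give $\Phi(-y/\sqrt{1+c'})\le\Phi(C'-y)$ for all large $y$ and some $c',C'>0$. This is impossible. □

Now define

$$d=\operatorname{tr}\Gamma H_\Gamma(\eta'(s)),\qquad\Delta=2d-G,\qquad K_\delta=\#\{j:\operatorname{dist}(s_j,\mathcal K)\le\delta\}.$$

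Then $|F|\le d\le C|F|$, and $d_1=d$ on $[0,\ell_+]$. The next lemma shows that the very small drift of $\Delta$ dominates its fluctuations along the whole path.

**Lemma 3** (Uniform drift). *Assume (A0)–(A1) and $m\to\infty$. Whp, simultaneously for all $\ell\ge0$,*

$$\Delta-d^2/\nu\ge c|F|/L-CL^9,\qquad K_{L^{-3}}\le C(|F|/L^2+L^9),$$

*and $|F|\ge\sqrt m$ whenever $\ell\le\sqrt{\rho L}$.*

*Proof.* **Expectations.** Fix $\ell$, and let $\mu=E|F|$ and $R=Eu'\Gamma u$. We claim that

$$EK_\delta\le C\delta\sqrt L\,\mu+1\qquad(\delta\le L^{-1/2}).\tag{11}$$

Condition on the coordinates other than $z_j$, and standardize $z_j$. For a knot $b\ge0$, the event $|s_j-b|\le\delta$ is an interval of length at most $C\delta$, by Lemma 1(c). If it misses $[-3\sqrt L,3\sqrt L]$, its probability is at most $m^{-4}$. Otherwise, compare it with the adjacent interval of length $L^{-1/2}$ on its right, on which $j\in F$. The normal density varies by a bounded factor over the two intervals. Negative knots are symmetric, and summation proves (11).

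Since $|u_j|\ge|s_j|-t$, we have $R\ge\rho\delta^2(\mu-EK_\delta)$. Taking $\delta=c/\sqrt L$ gives $R\ge c\mu/L-1$. Stein's identity gives $Ez'u=Ed$. Together with the Cauchy–Schwarz inequality and $Ez'\Gamma^{-1}z=m$, this yields

$$E\Delta=R,\qquad (Ed)^2/\nu\le mR/\nu\le\gamma R.\tag{12}$$

**Fluctuations.** Now let $\delta=L^{-3}$ and $\ell\le6\sqrt L$. Put $\alpha_j=\{\eta(s_j+\delta)-\eta(s_j-\delta)\}/(2\delta)$ and

$$f_1=\operatorname{tr}\Gamma H_\Gamma(\alpha),\quad f_2=\sum_j\min(1,|u_j|/\delta),\quad f_3=\sum_j\{2-\operatorname{dist}(s_j,\mathcal K)/\delta\}_+,\quad f_4=G.$$

Then $|f_1-d|+\big|f_2-|F|\big|\le CK_\delta$ and $K_\delta\le f_3\le2K_{2\delta}$.

Let $\chi$ be the Euclidean norm of the vector with entries $\{1-(t-2\delta-|s_j|)_+/\delta\}_+$. It is $C/\delta$-Lipschitz in $\varepsilon$, and $E\chi^2\le2\mu+1$ by (11). So its $L^{8L}$ norm is at most $C(\sqrt\mu+L^{7/2})$.

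The partial derivatives of $f_1,f_2,f_3$ in $s_j$ are at most $C/\delta$, and vanish if $|s_j|<t-2\delta$. Also $\nabla_zG=2u+2H_\Gamma(\eta'(s))g$. With (4), all four gradients in $\varepsilon$ have norm at most $C(\delta^{-1}+\|z\|_\infty)\chi$. Apply (3) with $\Upsilon=|\cdot|^{4L}$, followed by Hölder's inequality. The $L^{4L}$ norm of $f_i-Ef_i$ is then at most

$$CL^{7/2}(\sqrt\mu+L^{7/2})\le C\mathcal E,\qquad \mathcal E:=\mu/L^2+L^9.$$

By Markov's inequality, $|f_i-Ef_i|\le C\mathcal E$ except with probability $m^{-4}$.

**Uniformity.** These bounds hold whp on a grid of mesh $m^{-2}$ in $[0,6\sqrt L]$. Whp also $\|z\|_\infty\le2\sqrt L$, and then each $f_i$ is $m^2$-Lipschitz in $\ell$. For any $\ell\le6\sqrt L$, evaluate the expectations at the nearest grid point on its left. Using (11), we obtain

$$K_\delta+\big||F|-\mu\big|+|d-Ed|+|\Delta-R|\le C\mathcal E.$$

Since $d\le C\nu$, (12) gives $\Delta-d^2/\nu\ge(1-\gamma)R-C\mathcal E$. The first two assertions follow. They are trivial for $\ell>6\sqrt L$, where $u=0$ and $K_\delta=0$. For $\ell\le\sqrt{\rho L}$, (10) gives $\mu\ge m^{3/4}$, which proves the last assertion. □

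**Lemma 4** (Leave-one-out expansion). *Assume (A0)–(A3) and $m\to\infty$. Put $\delta_0=L^{-70}$ and $\vartheta=n^{-c_0/3}$. For the leave-one-out score, whp:*

*(a) $\Xi=\Delta+O(K_{\delta_0}+\vartheta|F|)$ uniformly on $[0,\ell_+]$;*

*(b) if $\ell>\ell_+$ and $\Xi(\ell)\le0$, then $\|h\|\le C\vartheta$ and $\Xi(\ell)\ge-C\vartheta^2$.*

*Proof.* By (A3), $\sqrt{k\omega}$ times any power of $\log n$ is $o(\vartheta)$. Also $\vartheta=o(\delta_0)$. Let $e_i$, $e_i^o$ and $\hat e_i$ be the ordinary, oracle and leave-one-out residuals. The vector $\hat\theta^{(i)}$ solves the problem $(\Sigma,x'\mathbf Y-\hat e_ix_i)$. By Lemma 1(b),

$$\hat e_i=\frac{e_i}{1-b_i},\qquad 0\le b_i=x_i'H_\Sigma(\alpha^{(i)})x_i\le C\omega,$$

where $\alpha^{(i)}$ consists of chord slopes. Deleting observation $i$ moves $\hat\theta$ and $\hat s$ by at most $C\sqrt\omega|e_i|$. Put $\psi_i=(1-\Pi_{ii})^{-2}$ and $\mathrm{CV}^o=\sum\psi_i(e_i^o)^2$. Note that $\sum(\psi_i-1)^2\le Ck\omega$.

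(a) By Lemma 2(a), $|e_i-\varepsilon_i|\le C\sqrt{\omega\log n}$, and the same holds for $e_i^o$. So whp these residuals are $O(\sqrt{\log n})$, and deletion moves $\hat s$ by less than $\delta_0$. Thus $\alpha^{(i)}$ equals $1$ on $S$, and equals $\eta'(s_j)$ at all but $K_{\delta_0}$ other coordinates.

Let $H^-$ and $H^+$ be the values of $H_\Gamma$ when those exceptional coordinates are set to $0$ and $1/(1-\kappa)$. They do not depend on $i$. If $W_i'$ is the $i$th row of $W$, then (6) gives

$$W_i'H^-W_i\le b_i-\Pi_{ii}\le W_i'H^+W_i.$$

Rudelson's inequality [19] states that, for independent random signs and vectors $y_1,\dots,y_n$,

$$E\Big\|\sum\pm y_iy_i'\Big\|\le C\sqrt{\log n}\,\max_i\|y_i\|\,\Big\|\sum y_iy_i'\Big\|^{1/2}.$$

Symmetrization with $y_i=\varepsilon_iW_i$ gives $E\|\sum\varepsilon_i^2W_iW_i'-\Gamma\|\le C\sqrt\omega(\log n)^{3/2}$. Hence whp $\|\sum e_i^2W_iW_i'-\Gamma\|\le C\vartheta$, uniformly in $\ell$. By Lemma 1(a),

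$$\sum(b_i-\Pi_{ii})e_i^2=d+O(K_{\delta_0}+\vartheta|F|).$$

Now

$$\mathrm{CV}-\mathrm{CV}^o=\sum\psi_i\{e_i^2-(e_i^o)^2\}+\{2+O(\omega)\}\sum(b_i-\Pi_{ii})e_i^2.$$

The first sum is $-G+O(\sqrt{k\omega\log n}\,\|Wu\|)=-G+O(\vartheta|F|)$, by (4). At $\ell_+$ all these terms vanish, so $\mathrm{CV}(\ell_+)=\mathrm{CV}^o$. This proves (a).

(b) We have $\mathrm{CV}\ge\mathrm{RSS}$ and $\mathrm{CV}^o\le\mathrm{RSS}^o+Ck\log n$. So $\Xi\le0$ forces $\|h\|^2\le Ck\log n$. Then $|e_i-e_i^o|\le\sqrt\omega\|h\|=o(1)$, and deletion moves $\hat\theta$ by $o(1)$.

On $S_1=\{j\in S:|\hat\theta_j|\ge\tau/4\}$ the chord slopes are therefore at least one. Hence $b_i$ is at least the $i$th leverage of $x_{S_1}$. Define $\psi_{1i}\le\psi_i$ from these leverages. Then $\sum(\psi_i-\psi_{1i})\le C|S\setminus S_1|$, and Lemma 2(b) gives

$$\Xi\ge\sum\psi_{1i}\{e_i^2-(e_i^o)^2\}-C|S\setminus S_1|\log n\ge\frac\rho2\|h\|^2-C\vartheta\|h\|-\frac{C\log n}{\tau^2}\|h\|^2.$$

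Together with (A2), this proves (b). □

*Proof of Theorem 3.* Suppose $\hat\ell>\ell_+$. For $\mathrm{GCV}_1$ we have $k-\mathrm{df}_1\le16\|h\|^2/\tau^2$, so (9) forces $h=0$. For CV, Lemma 4(b) gives $\|h\|=o(1)$. In both cases $A=S$ by Lemma 2(b), and the conclusions hold.

Suppose $\hat\ell\le\ell_+$. The numerator in (8) is $\Delta-d^2/\nu+O(m^{-1/3}|F|)$. By Lemma 3 it is at least $c|F|/L-CL^9$. Lemmas 3 and 4(a) give the same lower bound for the leave-one-out $\Xi$. Since $\Xi(\hat\ell)\le0$, we get $\hat N\le CL^{10}$. The last assertion of Lemma 3 then gives $\hat\ell>\sqrt{\rho L}$. Theorem 1, applied on $[\sqrt{\rho L},\ell_+]$, completes the first part.

Now let $m$ be bounded. Put $k_1=|S\setminus A|$, so that whp $k_1\le4\|\hat\theta-\theta^{LS}\|^2/\tau^2$. We have $\mathrm{df}_1\ge p-m-k_1$, and whp $\mathrm{RSS}(0)\le2(n-p)$. The inequality $\mathrm{GCV}_1(\hat\ell)\le\mathrm{GCV}_1(0)$ thus gives

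$$\|x(\hat\theta-\theta^{LS})\|^2=\mathrm{RSS}(\hat\ell)-\mathrm{RSS}(0)\le C(m+k_1).$$

So $\|\hat\theta-\theta^{LS}\|^2\le Cm$ whp, and the tail comparison in the proof of Theorem 2 applies. □

*Proof of Theorem 4.* Let $\zeta_j=z_j/\sqrt{\Gamma_{jj}}$, and define $t_b$ by $2m\Phi(-t_b)=L^b$. For fixed $b$, we have $t_b=\sqrt{2L}-o(1)$ and $t_b-t_{b+1}\gg1/L$. Put $T=\{j:|\zeta_j|>t_{17}\}$. Whp $\max_j|\zeta_j|\le\sqrt{2L}$.

**Step 1: the large coordinates are nearly orthogonal.** Call distinct $i,j$ neighbors if $|\Gamma_{ij}|>L^{-100}$. Each index has at most $CL^{200}$ neighbors. The correlation matrix of $\zeta$ is at least $\rho I$, so its off-diagonal entries are at most $1-\rho$ in absolute value. Considering $\zeta_i\pm\zeta_j$ gives

$$P(|\zeta_i|>t_{17}-1,\ |\zeta_j|>t_{17}-1)\le m^{-1-c}.\tag{13}$$

Hence whp no two indices with $|\zeta_j|>t_{17}-1$ are neighbors or share a neighbor. Also $\sum_j(1-\Gamma_{jj})\le\bar\rho k$. So by (A4), whp $1-\Gamma_{jj}\le L^{-100}$ on $T$. All entries of $\Gamma_{TT}-I$ are then at most $L^{-100}$ in absolute value.

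**Step 2: coupling with independent variables.** We use the Stein–Chen bound [1, Theorem 10.B]. Let $I_\iota$ be finitely many indicators with means $P_\iota$, and let $(I_{\iota'}^\iota)_{\iota'}$ have their conditional law given $I_\iota=1$. Their total variation distance from independent Poisson variables with the same means is at most

$$\sum_\iota P_\iota\Big(P_\iota+\sum_{\iota'\ne\iota}E|I_{\iota'}-I_{\iota'}^\iota|\Big).$$

Cover $(t_{17},t_{17}+1]$ by consecutive bins of width $L^{-50}$, and take the indicators that $|\zeta_i|$ lies in a given bin. To condition on one of them, draw $\bar\zeta_i$ independently from its conditional law and replace each $\zeta_j$ by $\zeta_j+\operatorname{corr}(\zeta_i,\zeta_j)(\bar\zeta_i-\zeta_i)$.

Terms with $j=i$ contribute at most $L^{34}/m$. Neighbors contribute $o(1)$ by (13). Any other coordinate moves by at most $CL^{-99}$, except with probability $m^{-4}$. The probability that it lies this close to a bin edge is at most $CL^{-49}L^{17}/m$. These terms contribute $O(L^{-15})$.

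The same bound holds for independent standard normals $\zeta_j^*$. We may therefore couple the two sequences so that, whp, they have the same set $T$, and $\big||\zeta_j|-|\zeta_j^*|\big|\le L^{-50}$ on $T$. Whp $|T|\le2L^{17}$. By a union bound over pairs, whp the values $|\zeta_j^*|$, $j\in T$, are more than $5L^{-50}$ apart.

**Step 3: the path for $t\ge t_{16}$.** Let $u_j^0=\operatorname{sgn}(z_j)(|z_j|-t)_+$. This vector is supported in $T$, and $\|u^0\|_\infty=o(1)$. It solves the problem $(\Gamma_{TT},\,z_T+(\Gamma_{TT}-I)u_T^0)$. By Lemma 1(b), the solution $\bar u$ of $(\Gamma_{TT},z_T)$ is within $L^{-70}$ of $u^0$.

Extend $\bar u$ by zero, and let $j\notin T$. If $j$ has no neighbor in $T$, then $|z_j-(\Gamma\bar u)_j|\le t_{17}+L^{-70}$. Otherwise it has exactly one, and $|z_j|\le t_{17}-1$, so the same bound holds. Thus $u=\bar u$, and $\|s_T-z_T\|\le L^{-70}$. No coordinate reaches the concave part of the penalty, so $d=|F|$. By the separation in Step 2, $K_{\delta_0}\le1$.

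Define

$$N^*(t)=\#\{j:|\zeta_j^*|>t\},\qquad \Delta^*(t)=\sum_{|\zeta_j^*|>t}(2-\zeta_j^{*2}+t^2).$$

By (8) or Lemma 4(a), uniformly for $t_{16}\le t\le\ell_+/2$,

$$|F|=N^*(t)+O(1),\qquad\Xi=\Delta^*(t)+O(1),\qquad u'\Gamma u=\sum_j(|\zeta_j^*|-t)_+^2+o(1).\tag{14}$$

Whp the minimizer has $\hat t\ge t_{16}$. Indeed, if $t<t_{16}$, then at least $L^{15}/2$ coordinates have $|z_j|>t+1/L$, so $\|\Gamma u\|^2\ge L^{13}/2$. But Theorem 3 and (4) give $\|u(\hat\ell)\|^2\le CL^{11}$.

**Step 4: the random walk.** Let $y_1>y_2>\cdots$ be the ordered $|\zeta_j^*|$. On $[y_{r+1},y_r)$, the function $\Delta^*$ increases from the value

$$\mathcal S_r=2r-\sum_{i=1}^ri(y_i^2-y_{i+1}^2).$$

The variables $\xi_i=-\log\{2\Phi(-y_i)\}$ are ordered standard exponentials. Hence $E_i=i(\xi_i-\xi_{i+1})$ are independent standard exponentials. For $y=\sqrt{2L}+o(1)$, the expansion of Mills' ratio gives

$$\frac{d(y^2)}{d\xi}=\frac{2y\Phi(-y)}{\phi(y)}=2-\frac{1+o(1)}L.$$

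So whp, uniformly for $r\le2L^{16}$,

$$\mathcal S_r=2\sum_{i\le r}(1-E_i)+\frac{1+o(1)}L\sum_{i\le r}E_i.$$

By Donsker's theorem, $\mathcal S_{\lfloor vL^2\rfloor}/L$ converges on compact intervals to $2\mathcal B(v)+v$, where $\mathcal B$ is standard Brownian motion. The Hájek–Rényi inequality gives

$$P\Big(\Big|\sum_{i\le r}(1-E_i)\Big|>\frac r{8L}\text{ for some }r\ge v_0L^2\Big)\le C/v_0.$$

Outside this event, $\mathcal S_r\ge r/(2L)$ for $v_0L^2\le r\le2L^{16}$.

The limit process has a unique minimizer $V^*$ and a strictly negative minimum. On $\ell>\ell_+$ we have $\Xi\ge-o(1)$, by (9) and Lemma 4(b). So $\hat\ell\le\ell_+$ whp. By (14), $N^*(\hat t)$ minimizes $\mathcal S_r$ up to an error $O(1)=o(L)$. The argmin theorem now gives $\hat N/L^2\to V^*$ in distribution.

By Williams' decomposition [24], the minimum of $\mathcal B(v)+v/2$ is minus a standard exponential variable. The path up to that point is a Brownian motion with drift $-1/2$, run until it hits this independent level. Therefore, for $q\ge0$,

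$$Ee^{-qV^*}=\int_0^\infty e^{-y}e^{-y(\sqrt{1+8q}-1)/2}\,dy=\frac2{1+\sqrt{1+8q}}=\int_0^1\frac{dy}{\sqrt{1+8qy}}=Ee^{-4qUZ^2}.$$

Finally, define $t(v)$ by $2m\Phi(-t(v))=vL^2$. Then $N^*(t(v))/L^2\to_Pv$. The sum $\sum_j(|\zeta_j^*|-t(v))_+^2$ has mean $\{1+o(1)\}vL$ and bounded variance, so divided by $L$ it also tends to $v$. Both processes are monotone in $v$, so both limits are uniform on compact intervals. With (14), this gives $\|Wu(\hat\ell)\|^2/L-\hat N/L^2\to_P0$, which proves the joint convergence. □
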